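# A Two-Step Newton Type Method for Sufficient Weighted Linear Complementarity Problems with a Uniformly Bounded Number of Non-Cubic Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two-step methods for the weighted linear complementarity problem (WLCP) are known to converge cubically near a solution at which a nonsingularity or local error bound condition holds. For sufficient WLCPs, a class that includes the monotone ones, we remove these conditions and make the cubic rate global. We assume that the matrix of the free variables has full column rank, that a solution exists, and that upper bounds on the handicap and on the size of one solution are given. Our method uses one factorization and at most two solves per iteration. In exact arithmetic, all but $N$ iterations of the whole infinite run reduce the smoothing parameter cubically. The number $N$ depends only on the coefficient matrices and the handicap bound, and not on the right-hand side or the weights. The iterates converge to a solution, Q-cubically when taken together with the smoothing parameter, even if the solutions are degenerate or nonisolated.

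**Keywords:** Weighted linear complementarity problems; Two-step method; Cubic convergence; Circuit imbalance

## 1 Introduction

Let $P,Q\in\mathbb R^{(n+m)\times n}$, $R\in\mathbb R^{(n+m)\times m}$, $a\in\mathbb R^{n+m}$ and $0\le w\in\mathbb R^n$. The weighted linear complementarity problem (WLCP) asks for $z=(x,s,y)$ with

$$x\ge0,\quad s\ge0,\quad Px+Qs+Ry=a,\quad xs=w,\tag{1.1}$$

where vectors are multiplied componentwise. Potra [11] proposed it as a model for market equilibria and weighted centering. Put

$$W:=\{\xi=(\xi_x,\xi_s)\in\mathbb R^{2n}: P\xi_x+Q\xi_s\in\operatorname{range}R\}.$$

We call the problem *sufficient* (cf. [7, 12]) if, for some $\kappa\ge0$,

$$\sum_{i=1}^n\max\{-\xi_i\xi_{n+i},0\}\le(1+4\kappa)\sum_{i=1}^n\max\{\xi_i\xi_{n+i},0\},\quad\forall\,\xi\in W.\tag{1.2}$$

The least such $\kappa$ is the handicap. Monotone problems are those with handicap zero.

Tang and Zhou [16] obtained quadratic convergence of a Levenberg-Marquardt (LM) method under a local error bound. Tang, Zhou and Zhang [17] obtained cubic convergence of a smoothing Newton method under nonsingularity. The work closest to ours is [19], whose method TS-LMM applies Fan's two-step scheme [5] to the WLCP. Its accumulation points are stationary for a merit function, and the rate is cubic if the iterates converge to a solution at which a local error bound holds. That theorem does not say when the cubic phase begins. In Sect. 5 we show that, for one fixed monotone matrix, it can begin arbitrarily late or never.

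Interior-point methods give global bounds for sufficient WLCPs [2, 12], but these grow like $\log(1/\varepsilon)$ in the accuracy $\varepsilon$. For $w=0$, the dependence on $\kappa$ was recently improved in [8], and high-order methods covering degenerate problems are given in [13, 15]. With two solves per factorization, the order in [13] is $3$ under strict complementarity and $3/2$ in general. Bounds depending only on the matrix are known for linear programming [4, 18] and for separable convex quadratic programming [3].

We propose a two-step Newton type method (TS-NM) for solvable sufficient WLCPs in which $R$ has full column rank. Given $\kappa$ and a bound on the size of one solution, it has the following properties.

- All but $O\big((1+\kappa)^2n^4\log(2n(1+\kappa)\chi)\big)$ iterations reduce the smoothing parameter cubically, where $\chi$ is the circuit imbalance of $W$ (Theorem 4.1). This count is independent of $a$ and $w$.
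- The smoothing parameter, which bounds the residual, reaches $\varepsilon$ within $\log_3\log_2(1/\varepsilon)$ iterations plus an explicit term independent of $\varepsilon$ (Corollary 4.1).
- The whole sequence converges to a solution, Q-cubically when taken together with the smoothing parameter (Theorem 4.2).

No error bound, nonsingularity, strict complementarity, strict feasibility or boundedness of the solution set is assumed. On the other hand, [19] allows arbitrary matrices and starting points, and we make no claim outside the sufficient class.

Several ideas are borrowed. The second solve with the same matrix is as in [5, 17, 19]. Counting the curved parts of a path by a matrix condition number is due to Vavasis and Ye [18], and the use of circuits for this purpose is from [4]. Paths are studied in logarithmic coordinates in [1, 10]. The three asymptotic orders of the variables are classical for $w=0$ (see [6]), as is the localization of polynomial roots by dominant monomials [9]. Our main new tool is Lemma 4.2: away from $O(n^2)$ explicit parameter values, the weighted path follows a power law.

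Sect. 2 studies the smoothing path. Sect. 3 states the method and proves its global convergence, and Sect. 4 establishes the cubic rate. Sect. 5 compares the method with TS-LMM, and Sect. 6 concludes.

## 2 A smoothing path

The following assumption is in force throughout Sects. 2–4.

**Assumption A** (a) $R$ has full column rank, and (1.2) holds for a given $\kappa$.

(b) For a given $\rho>0$, problem (1.1) has a solution $(x^*,s^*,y^*)$ with $\|(x^*,s^*)\|_\infty\le\rho$.

We divide $z$ and $a$ by $\rho$ and $w$ by $\rho^2$. This leaves $W$ unchanged, so from now on $\rho=1$ and $w\le1$.

Write $u=(x,s)$ and $u^*=(x^*,s^*)$. The indices $i$ and $n+i$ form a *pair*, and $j'$ denotes the partner of $j$. For $p=(p_x,p_s)\in\mathbb R^{2n}$ let $Sp:=p_x+p_s$. A vector indexed by pairs, such as $w$, is also regarded as a vector in $\mathbb R^{2n}$ with $w_j=w_{j'}$. Operations on vectors are componentwise, scalars stand for constant vectors, and $\|\cdot\|$ is the Euclidean norm. We fix

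$$K:=\sqrt{1+2\kappa},\qquad\Gamma:=4(1+\kappa)n,\qquad A:=12K\Gamma.$$

For $\mu\in(0,1]$ let $\omega(\mu):=w+\mu^2(1-w)$ and $r^0:=P\mathbf 1+Q\mathbf 1-a$. The smoothed system and its Jacobian are

$$F_\mu(z):=\begin{pmatrix}Px+Qs+Ry-a-\mu^2r^0\\ xs-\omega(\mu)\end{pmatrix},\qquad J(u)=\begin{pmatrix}P&Q&R\\ \operatorname{diag}(s)&\operatorname{diag}(x)&0\end{pmatrix}.$$

Note that $F_1(\mathbf 1,\mathbf 1,0)=0$, that $\omega$ is nondecreasing in $\mu$, and that $\max\{w,\mu^2\}\le\omega\le1$.

The first lemma is a standard estimate (cf. [7]).

**Lemma 2.1** *Let $d>0$ with $d_jd_{j'}$ independent of $j$. Then $\|\xi/d\|\le K\|S(\xi/d)\|$ for all $\xi\in W$. Moreover, $J(u)$ is nonsingular for every $u>0$.*

*Proof* Let $p=\xi/d$. By (1.2) and $p_ip_{i'}\le(Sp)_i^2/4$, we have $p_x^Tp_s\ge-\kappa\|Sp\|^2$. Hence $\|p\|^2=\|Sp\|^2-2p_x^Tp_s\le K^2\|Sp\|^2$.

If $J(u)(\xi,y)=0$, then $\xi\in W$ and $S(\xi/d)=0$ for $d_j=\sqrt{u_j/u_{j'}}$. So $\xi=0$, and then $y=0$. □

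A *circuit* of $W$ is a nonzero vector of $W$ with minimal support. The *circuit imbalance* is

$$\chi:=\max\{|g_j/g_l|:\ g\text{ a circuit of }W,\ g_l\ne0\}\ge1.$$

Each circuit of $W$ extends to a circuit of $\ker(P,Q,R)$. So for integer matrices, Cramer's rule bounds $\chi$ by the largest absolute subdeterminant of $(P,Q,R)$. The algorithm will not use $\chi$.

We need the conformal decomposition theorem [14]: every $\xi\in W$ is a finite sum of circuits $g^k$ with $\sum_k|g^k|=|\xi|$.

**Lemma 2.2** *Let $d>0$, $f\in[0,2]^{2n}$ and $\Lambda\ge1$ satisfy*

$$f_j\ne f_l\ \Longrightarrow\ \max\{d_j/d_l,\,d_l/d_j\}\ge\Lambda.\tag{2.1}$$

*Then for every $\xi\in W$ there is $\xi'\in W$ with $\|(\xi'-f\xi)/d\|\le4n\chi\Lambda^{-1}\|\xi/d\|$.*

*Proof* Decompose $\xi=\sum_kg^k$ conformally. Let $l(k)$ minimize $d_l$ over the support of $g^k$, and set $\xi':=\sum_kf_{l(k)}g^k$. If $g_j^k\neq0$ and $f_j\ne f_{l(k)}$, then $d_j\ge\Lambda d_{l(k)}$ and $|g^k_j|\le\chi|g^k_{l(k)}|$. Thus, for every $j$,

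$$\frac{|\xi_j'-f_j\xi_j|}{d_j}\le\frac{2\chi}\Lambda\sum_k\frac{|g^k_{l(k)}|}{d_{l(k)}}\le\frac{2\chi}\Lambda\|\xi/d\|_1 .$$

Passing to Euclidean norms costs a factor $2n$. □

**Theorem 2.1** *For each $\mu\in(0,1]$, the system $F_\mu=0$ has exactly one solution $z(\mu)$ with $u(\mu)>0$, and it is smooth in $\mu$. At $u=u(\mu)$ define*

$$b:=\frac{\sqrt\omega}\mu\ge1,\quad d:=\frac ub,\quad\Delta:=u-u^*-\mu^2(1-u^*),\quad v:=\frac{\mathrm d\ln u}{\mathrm d\ln\mu}.$$

*Then $d_jd_{j'}=\mu^2$, $\Delta\in W$, and*

(a) $\|\Delta/d\|\le\Gamma$ *and* $|S(\Delta/d)|\le\Gamma/b$;

(b) $u^*\le2\Gamma u$, $\ \mu^2/d\le2\Gamma/b$ *and* $|u-u^*|\le3\Gamma u/b$;

(c) $\|bv\|\le A$, *and* $\|\sqrt{\omega(\lambda)}\,\ln(u(\mu)/u(\lambda))\|\le A(\mu-\lambda)$ *for* $0<\lambda\le\mu$.

*Proof* Consider any solution of $F_\mu=0$ with $u>0$. The point $u^\circ:=\mu^2+(1-\mu^2)u^*$, with $y^\circ:=(1-\mu^2)y^*$, satisfies the linear equations of $F_\mu=0$. Hence $\Delta=u-u^\circ\in W$. Also

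$$\omega-x^\circ s^\circ=\mu^2(1-\mu^2)(1-x^*)(1-s^*)\in[0,\mu^2]^n.$$

So $p:=\Delta/u<1$ satisfies $(1-p_x)(1-p_s)=1-e$ with $0\le e\le b^{-2}$.

If $p_ip_{i'}>0$, then both factors lie in $(0,e_i]$, and so $b_i^2p_ip_{i'}\le1$. Since $b_i^2p_ip_{i'}=\Delta_i\Delta_{i'}/\mu^2$, condition (1.2) and the identity $Sp=e+p_xp_s$ give

$$\sum_{i=1}^nb_i^2|p_ip_{i'}|\le(2+4\kappa)n,\qquad\sum_{i=1}^nb_i^2|(Sp)_i|\le(3+4\kappa)n\le\Gamma-1 .$$

Thus $\|bp\|^2\le(\Gamma-1)^2+2(\Gamma-1)\le\Gamma^2$. As $\Delta/d=bp$, this proves (a).

Next, $u^*\le u^\circ=(1-p)u\le2\Gamma u$. From $u^*\ge w$ we get $u^\circ\ge\omega$, whence $\mu^2/d\le(1-p)/b$. Together with $|u-u^*|\le|\Delta|+\mu^2$, this gives (b). It also gives $\|\mu^2/d\|\le\sqrt{2n}+\Gamma\le2\Gamma$.

In particular $\mu^2/(2\Gamma)\le u\le2\Gamma/\mu^2$. By these bounds and Lemma 2.1, the implicit function theorem continues the solution at $\mu=1$ over all of $(0,1]$. Two positive solutions for the same $\mu$ satisfy $(x-\tilde x)(s-\tilde s)=-\omega(x-\tilde x)^2/(x\tilde x)$, so they coincide by (1.2).

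Differentiating along the path gives

$$uv-2\mu^2(1-u^*)\in W,\qquad S(bv)=2(1-w)/b.\tag{2.2}$$

Lemma 2.1 now yields $\|bv\|\le4\Gamma+K(2\sqrt n+4\sqrt2\,\Gamma)\le A$. This says that $\|\sqrt\omega\,\mathrm d\ln u/\mathrm d\mu\|\le A$. Integrating and using the monotonicity of $\omega$ completes (c). □

## 3 A two-step Newton type method

The method uses the constants

$$\beta:=\frac1{200K^2},\quad\eta:=K\beta,\quad\theta:=\frac\beta{10\sqrt n},\quad M:=\Big\lceil\frac A\eta\Big\rceil,\quad c:=\frac{240KA^3}\beta .$$

Thus $K\eta=1/200$ and $\eta^2=\beta/200$. Let $\nu(\mu)$ be the smallest of the numbers $w_1,\dots,w_n,1$ that is at least $\mu^2$.

The neighbourhood $\mathcal N(\mu)$ consists of all $z$ with

$$u>0,\qquad Px+Qs+Ry=a+\mu^2r^0,\qquad\big\|(xs-\omega(\mu))/\sqrt{\omega(\mu)}\big\|\le\beta\mu .$$

We write $\mathcal N^\circ(\mu)$ when the last inequality is strict.

Given a target $\lambda\in(0,1]$ and $\tilde u>0$, put $\tilde z=(\tilde u,0)$ and define $\bar z$ and $\hat z$ by

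$$J(\tilde u)(\bar z-\tilde z)=-F_\lambda(\tilde z),\qquad J(\tilde u)(\hat z-\bar z)=-\begin{pmatrix}0\\q\end{pmatrix}.\tag{3.1}$$

Here $q_i:=\bar x_i\bar s_i-\omega_i(\lambda)$ if this number has modulus at most $\theta\omega_i(\lambda)$, and $q_i:=0$ otherwise.

For a current pair $(\mu,z)$ and exponents $\sigma\in\{0,1,2\}^{2n}$, the *predictor* is

$$\tilde u_j(\lambda):=\begin{cases}u_j,&\sigma_j=0,\\ u_j\lambda/\mu,&\sigma_j=1,\\ \omega_j(\lambda)/u_{j'},&\sigma_j=2.\end{cases}\tag{3.2}$$

Let $\bar z(\lambda)$ and $\hat z(\lambda)$ be the points (3.1) for $\tilde u=\tilde u(\lambda)$, and set

$$\Phi(\lambda):=\big(\det J(\tilde u(\lambda))\big)^4\prod_{i=1}^n\omega_i(\lambda)\cdot\Big[\beta^2\lambda^2-\sum_{i=1}^n\frac{(\bar x_i(\lambda)\bar s_i(\lambda)-\omega_i(\lambda))^2}{\omega_i(\lambda)}\Big].$$

The determinant is a polynomial in $\lambda$ of degree at most $2n$. Since $J(\tilde u)\bar z=(a+\lambda^2r^0,\ \omega+\tilde x\tilde s)$, its product with $\bar z(\lambda)$ is polynomial of degree at most $2n+4$. Hence $\Phi(\lambda)=\sum_k\Phi_k\lambda^k$ is a polynomial of degree at most $10n+14$.

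A *corner* of $\Phi$ is a $\lambda>0$ at which $\max_k|\Phi_k|\lambda^k$ is positive and is attained by two different indices. There are at most $10n+14$ corners.

**Algorithm TS-NM:** Set $\mu:=1$ and $z:=(\mathbf 1,\mathbf 1,0)$.

**Step 1** (short steps). Set $(\mu^-,u^-):=(\mu,u)$. Repeat $M$ times: compute $\bar z$ for $\lambda=2^{-1/M}\mu$ and $\tilde u=u$, and set $(\mu,z):=(\lambda,\bar z)$.

**Step 2** (exponents). For each $j$, let $\sigma_j$ be an element of $\{0,1,2\}$ nearest to $\ln(u_j/u_j^-)/\ln(\mu/\mu^-)$.

**Step 3** (cubic step). Let $\lambda:=c\mu^3/\nu(\mu)$. If $\lambda\le\mu/2$ and $\hat z(\lambda)\in\mathcal N(\lambda)$, set $(\mu^-,u^-):=(\mu,u)$ and $(\mu,z):=(\lambda,\hat z(\lambda))$, and go to Step 2.

**Step 4** (search). Interpolate $\Phi$ from $10n+15$ points of $(0,\mu]$. The *candidates* are $\mu^2$ and three times each corner. If some candidate $\lambda<\mu$ satisfies $\bar z(\lambda)\in\mathcal N(\lambda)$, take the smallest one and set $(\mu,z):=(\lambda,\bar z(\lambda))$. Go to Step 1.

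**Remark 3.1** Every factorization of a matrix $J(\tilde u)$ counts as one *iteration*, including those for rejected trials and for interpolation. Each iteration has at most two solves. We write $(\mu_k,z^k)$ for the current pair after $k$ iterations. An accepted trial in Step 3 is a *cubic* iteration, and all other iterations are *exceptional*.

A *cycle* runs from one entry into Step 1 to the next, if there is one. It contains at most $M+20n+31$ exceptional iterations. We work in exact real arithmetic, with roots and logarithms.

**Lemma 3.1** *If $z\in\mathcal N(\mu)$, then $\|b(\mu)\ln(u/u(\mu))\|\le3\eta$.*

*Proof* Write $u=u(\mu)(1+p)$ and $e:=xs/\omega-1=Sp+p_xp_s$. Then $p>-1$ and $\|be\|\le\beta$. If $p_ip_{i'}>0$, then $|p_i|,|p_{i'}|\le|e_i|$. Applying (1.2) to $u-u(\mu)\in W$ gives

$$\sum_{i=1}^nb_i^2|p_ip_{i'}|\le(2+4\kappa)\beta^2=2\eta^2.$$

Hence $\|bp\|^2\le(\beta+2\eta^2)^2+4\eta^2\le(2.25\eta)^2$. The claim follows since $\eta\le1/200$. □

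To analyze (3.1), write $b=b(\lambda)$, $\omega=\omega(\lambda)$ and

$$\tilde u=u(\lambda)(1+\alpha),\quad\bar u=u(\lambda)(1+\bar p),\quad\hat u=u(\lambda)(1+\hat p),\quad\bar g:=\alpha_x\alpha_s,\quad\hat g:=\bar g-q/\omega .$$

Expanding (3.1) shows that both $(p,g)=(\bar p,\bar g)$ and $(p,g)=(\hat p,\hat g)$ satisfy

$$u(\lambda)p\in W,\qquad Sp=g-\alpha_sp_x-\alpha_xp_s.\tag{3.3}$$

Moreover, $\bar x\bar s/\omega-1=(\bar p_x-\alpha_x)(\bar p_s-\alpha_s)$. On each pair where this product has modulus at most $\theta$, we have

$$\hat g=\alpha_x\bar p_s+\alpha_s\bar p_x-\bar p_x\bar p_s.\tag{3.4}$$

On the other pairs $\hat g=\bar g$.

**Lemma 3.2** *Let $K\|\alpha\|_\infty\le1/4$. For either choice of $(p,g)$ we have $\|bp\|\le2K\|bg\|$. If also $\|bg\|\le\beta/2$, then the corresponding point $\bar z$ or $\hat z$ lies in $\mathcal N^\circ(\lambda)$.*

*Proof* Lemma 2.1 and (3.3) give $\|bp\|\le K\|bg\|+\frac{\sqrt2}4\|bp\|$, which proves the first claim. If $\|bg\|\le\beta/2$, then $\|bp\|\le\eta<1$, so $u(\lambda)(1+p)>0$. Finally,

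$$\|b(Sp+p_xp_s)\|\le\frac\beta2+\frac{\sqrt2}{4K}\eta+\frac{\eta^2}2<\beta.\qquad\square$$

**Lemma 3.3** *Suppose that Step 4 is entered with parameter $\mu$, and that for some $\lambda_1\in[\mu^2,\mu]$ we have $\bar z(\lambda)\in\mathcal N^\circ(\lambda)$ on $[\lambda_1,\mu]$. Then Step 4 ends with a parameter at most $9\lambda_1$.*

*Proof* We have $\Phi>0$ on $[\lambda_1,\mu]$. Let $\lambda_0<\lambda_1$ be the largest zero of $\Phi$ in $(0,\mu]$, or $0$ if there is none. For positive $\lambda\in[\lambda_0,\mu]$ we have $\Phi(\lambda)\ge0$, and so $\bar x\bar s\ge(1-\beta)\omega>0$. By continuity $\bar u(\lambda)>0$, and hence $\bar z(\lambda)\in\mathcal N(\lambda)$, for all these $\lambda$. If $\lambda_0\le\mu^2$, the candidate $\mu^2$ proves the claim.

Otherwise $\Phi(\lambda_0)=0$. Suppose that $[\lambda_0/3,3\lambda_0]$ contains no corner. Then one index $k$ is dominant on this interval, and comparison at its endpoints gives

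$$|\Phi_l|\lambda_0^l\le3^{-|l-k|}|\Phi_k|\lambda_0^k\quad\text{for all }l.$$

The terms with $l\ne k$ then cannot cancel the $k$-th term, a contradiction. So some candidate lies in $[\lambda_0,9\lambda_0]$. Either it is less than $\mu$ and passes the test, or $\mu\le9\lambda_0$ already. □

**Theorem 3.1** *Under Assumption A, Algorithm TS-NM is well defined, $z^k\in\mathcal N(\mu_k)$ for all $k$, and $\mu_k\downarrow0$. In particular,*

$$u^k>0,\qquad Px^k+Qs^k+Ry^k-a=\mu_k^2r^0,\qquad\|x^ks^k-w\|_\infty\le2\mu_k.\tag{3.5}$$

*Moreover, $|\ln(u^k_j/u_j^*)|\le2A\mu_k/\sqrt{w_j}$ whenever $w_j>0$.*

*Proof* Steps 3 and 4 test membership in the neighbourhood, so consider a short step. Here $\mu/\lambda\le1+1/M$. By Lemma 3.1 and Theorem 2.1(c),

$$\|b(\lambda)\ln(u/u(\lambda))\|\le\frac{3\eta\mu+A(\mu-\lambda)}\lambda\le5\eta .$$

Thus $\|b\alpha\|\le6\eta$ and $\|b\bar g\|\le\|b\alpha\|^2/2\le18\eta^2<\beta/2$, and Lemma 3.2 applies.

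All matrices that are factorized are nonsingular by Lemma 2.1. Step 1 and every cubic iteration reduce $\mu$ by a factor of at least two, so $\mu_k\to0$. The relations (3.5) follow from the definition of $\mathcal N$.

If $w_j>0$, then $u_j(\lambda)\to u_j^*$ as $\lambda\to0$, by Theorem 2.1(b). The last claim now follows from Theorem 2.1(c) and Lemma 3.1. □

## 4 Cubic convergence rate

We first show that the logarithmic slope $v$ of the path is nearly integral when the scales $d_j$ are well separated.

**Lemma 4.1** *Let $\mu\in(0,1]$ and $\Lambda\ge1$, and use the notation of Theorem 2.1. Let $f\in\{0,1,2\}^{2n}$ satisfy $Sf=2$ and (2.1). Suppose that the pairs are split into sets $H$ and $L$ such that*

(i) *for $j\in H$: $\ w_j\ge\Lambda^2\mu^2$ and $f_j=1$;*

(ii) *for $j\in L$: $\ w_j\le\mu^2/\Lambda^2$, $\ u_j^*\le d_j/\Lambda$ if $f_j\ne0$, and $\mu^2\le d_j/\Lambda$ if $f_j\neq2$.*

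*Put $\sigma:=f$ on $L$ and $\sigma:=0$ on $H$. Then $\|v-\sigma\|\le3nA\chi/\Lambda$.*

*Proof* Let $\psi:=(f\Delta+2\mu^2(1-u^*))/d$. We compare $S\psi$ with $S(bv)=2(1-w)/b$.

On $H$ we have $b\ge\Lambda$, and Theorem 2.1(a, b) gives $|S\psi|\le9\Gamma/b$. So $|S(bv-\psi)|\le10\Gamma/\Lambda$ there.

On $L$, condition (ii) gives

$$|\psi-fb|=\frac{|-fu^*+(2-f)\mu^2(1-u^*)|}d\le\frac2\Lambda.\tag{4.1}$$

Also $S(fb)-S(bv)=2w/(\mu^2b)\in[0,2/\Lambda^2]$ on $L$. So $|S(bv-\psi)|\le6/\Lambda$ there.

By Lemma 2.2 there is $\xi'\in W$ such that $e:=(\xi'-f\Delta)/d$ has norm at most $4n\Gamma\chi/\Lambda$. By (2.2), $d(bv-\psi-e)\in W$. Lemma 2.1 therefore gives

$$\|bv-\psi\|\le K\|S(bv-\psi)\|+(1+\sqrt2K)\|e\|\le20Kn\Gamma\chi/\Lambda .$$

On $L$ we combine this with (4.1). On $H$ we use $\|v_H\|\le A/\Lambda$, which follows from Theorem 2.1(c). Altogether,

$$\|v-\sigma\|\le\big(20Kn\Gamma\chi+2\sqrt{2n}+A\big)/\Lambda\le3nA\chi/\Lambda.\qquad\square$$

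Let $\mathcal C$ consist of $1$ and the positive components of $u^*$. The set of *breakpoints* is

$$\mathcal B:=\big\{\sqrt{\gamma\tilde\gamma}:\gamma,\tilde\gamma\in\mathcal C\big\}\cup\Big\{\gamma\sqrt{u_{j'}^*/u_j^*}:\gamma\in\mathcal C,\ w_j>0\Big\}.$$

It contains $1$ and every positive $\sqrt{w_j}$, and $|\mathcal B|\le(2n+1)(3n+1)\le12n^2$. Put

$$D(\mu):=\min_{\lambda\in\mathcal B}|\ln(\mu/\lambda)|,\qquad D_0:=(2n+2)\ln(c\chi).$$

A *regular interval* is a connected component of $\{\mu\in(0,1]:D(\mu)\ge D_0\}$. There are at most $|\mathcal B|$ regular intervals, and one of them has lower endpoint $0$.

On a regular interval, the number $\nu=\nu(\mu)$ and the sets $H:=\{j:w_j\ge\mu^2\}$ and $L:=\{j:w_j<\mu^2\}$ are constant. Moreover,

$$\mu/\sqrt\nu\le c^{-4},\qquad b_j\le1.1\quad(j\in L).\tag{4.2}$$

**Lemma 4.2** *For every regular interval $I$ there is $\sigma^I\in\{0,1,2\}^{2n}$, with $\sigma^I=0$ on $H$ and $S\sigma^I=2$ on $L$, such that*

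$$\big\|\ln(u(\mu)/u(\lambda))-\sigma^I\ln(\mu/\lambda)\big\|\le\eta,\quad\forall\,\lambda,\mu\in I.\tag{4.3}$$

*If $\mu^-,\mu\in I$ in Step 2, then that step returns $\sigma=\sigma^I$.*

*Proof* Fix $\mu\in I$. Let $\ell:=D(\mu)/(2n+2)$ and $\Lambda:=\exp\ell$, so that $\Lambda\ge c\chi\ge6\Gamma$. We verify the hypotheses of Lemma 4.1.

*Choice of $f$.* Let $h_j:=\min_{\gamma\in\mathcal C}|\ln(d_j/\gamma)|$. There are only $2n$ numbers $h_j$, so for some $k\in\{1,\dots,2n+1\}$ none of them lies in $(k\ell,(k+1)\ell]$. Call $j$ *anchored* if $h_j\le k\ell$. If $j$ and $l$ are anchored, the first family of breakpoints gives

$$|\ln(d_j/d_{l'})|=|\ln(d_jd_l/\mu^2)|\ge2D(\mu)-2k\ell\ge2\ell.\tag{4.4}$$

In particular, $j$ and $j'$ are never both anchored. Set $f_j:=0$ if $j$ is anchored, $f_j:=2$ if $j'$ is anchored, and $f_j:=1$ otherwise. Then $Sf=2$.

*Separation.* For the values $0$ and $2$ of $f$, condition (2.1) follows from (4.4). For the values $0$ and $1$ it follows from $|\ln(d_j/d_l)|\ge|h_j-h_l|>\ell$. For the values $2$ and $1$ we pass to partners, using $d_j/d_l=d_{l'}/d_{j'}$.

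*Conditions (i) and (ii).* The inequalities for $w_j$ hold because every positive $\sqrt{w_j}$ is a breakpoint.

Let $j\in H$. Then $b_j\ge6\Gamma$, so $u^*/u\in[\frac12,\frac32]$ on the pair of $j$, by Theorem 2.1(b). Hence $d_j=\mu\sqrt{u_j/u_{j'}}$ is within a factor $\sqrt3$ of $\mu\sqrt{u_j^*/u_{j'}^*}$. The second family of breakpoints gives $h_j\ge D(\mu)-\ln\sqrt3>k\ell$. The same holds for $j'$, so $f_j=1$.

Let $j\in L$. If $f_j\ne0$, then $h_j>2\ell$. Since $u_j^*\le2\Gamma b_jd_j\le\Lambda d_j$ and $u_j^*\in\mathcal C\cup\{0\}$, this forces $u_j^*\le d_j/\Lambda^2$. If $f_j\neq2$, then $h_{j'}>2\ell$. Since $d_{j'}=\mu^2/d_j\le2\Gamma$ and $1\in\mathcal C$, this forces $\mu^2/d_j\le\Lambda^{-2}$.

*Integration.* Lemma 4.1 now gives a vector $\sigma(\mu)$ of the required form with

$$\|v(\mu)-\sigma(\mu)\|\le3nA\chi\exp\Big(-\frac{D(\mu)}{2n+2}\Big)<\frac12 .$$

As $v$ is continuous and $\sigma(\mu)$ is integral, $\sigma(\mu)$ equals a constant $\sigma^I$ on $I$. On $I$, the function $D$ is the logarithmic distance to the nearer of at most two neighbouring breakpoints. Therefore

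$$\int_I\|v-\sigma^I\|\,\mathrm d\ln\mu\le6nA\chi\int_{D_0}^\infty\exp\Big(-\frac t{2n+2}\Big)\mathrm dt=\frac{12n(n+1)A}c\le\eta ,$$

which proves (4.3).

In Step 2 we always have $\mu\le\mu^-/2$. By (4.3) and Lemma 3.1, the quotient computed there differs from $\sigma^I_j$ by at most $7\eta/\ln2<1/2$. □

**Lemma 4.3** *Let $\lambda\le\mu$ belong to a regular interval $I$, let $z\in\mathcal N(\mu)$, and use the predictor (3.2) with $\sigma=\sigma^I$. Then*

$$\|\alpha\|\le6\eta,\qquad\|b\bar p\|\le\eta+\frac{8KA^2\mu^2}{\lambda\sqrt\nu}.\tag{4.5}$$

(a) *If $\lambda\ge c\mu^2/\sqrt\nu$, then $\bar z(\lambda)\in\mathcal N^\circ(\lambda)$.*

(b) *If $\lambda\ge c\mu^3/\nu$, then $\hat z(\lambda)\in\mathcal N^\circ(\lambda)$ and $\|b\hat p\|\le\eta$.*

*Proof* Let $\delta:=\ln(1+\alpha)$. By Lemma 3.1 and (4.3), the part of $\delta$ with $\sigma_j\le1$ has norm at most $4\eta$. If $\sigma_j=2$, then $\sigma_{j'}=0$ and $\delta_j=-\delta_{j'}$. So $\|\delta\|\le4\sqrt2\,\eta$ and $\|\alpha\|\le6\eta$, and Lemma 3.2 is applicable. By (4.2),

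$$\|(b\bar g)_L\|\le1.1\cdot18\eta^2\le\beta/10 .$$

Put $B:=2A\mu/\lambda\ge2A$ and $\vartheta:=2A\mu/\sqrt\nu$. By (4.2), $\vartheta\le1/c$, so $K\vartheta\le0.01$ and $4\vartheta^2\le\theta$.

On $H$ we have $\tilde u=u$. Lemma 3.1 and Theorem 2.1(c) give $\|(b\delta)_H\|\le(3\eta+A)\mu/\lambda$, and hence $\|(b\alpha)_H\|\le B$. Since $b\ge\sqrt\nu/\lambda=B/\vartheta$ on $H$, we get $|\alpha|\le\vartheta$ there. It follows that

$$\|b\bar g\|\le\beta/10+\vartheta B,\qquad\|b\bar p\|\le\eta+2K\vartheta B\le B.$$

This proves (4.5). In case (a), $\vartheta B\le4A^2/c\le\beta/10$, and Lemma 3.2 gives the claim.

For (b), the bound $\|b\bar p\|\le B$ gives $|\bar p|\le\vartheta$ on $H$. As $4\vartheta^2\le\theta$, identity (3.4) holds on $H$, and

$$\|(b\hat g)_H\|\le3\vartheta\|b\bar p\|\le3\vartheta\eta+6K\vartheta^2B\le0.03\beta+\frac{48KA^3}c=0.23\beta .$$

On $L$, the definition of $q$ gives $\|(b\hat g)_L\|\le\beta/10+1.1\sqrt n\,\theta=0.21\beta$. So $\|b\hat g\|\le\beta/2$, and Lemma 3.2 completes the proof. □

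We can now prove the main result.

**Theorem 4.1** *Under Assumption A, Algorithm TS-NM performs at most*

$$N:=12n^2\big[(4n+4)\log_2(c\chi)+7\big](M+20n+31)=O\big((1+\kappa)^2n^4\log(2n(1+\kappa)\chi)\big)$$

*exceptional iterations in its whole infinite run. Every other iteration satisfies*

$$\mu_{k+1}=\frac{c}{\nu(\mu_k)}\,\mu_k^3\le\frac{\mu_k}2 .$$

*The number $N$ does not depend on $a$, $w$ or $\rho$.*

*Proof* By Remark 3.1 it suffices to count cycles. Each cycle reduces $\mu$ by a factor of at least two. The set $\{D<D_0\}$ is covered by $|\mathcal B|$ intervals of logarithmic length $2D_0$. So at most $|\mathcal B|\,[(4n+4)\log_2(c\chi)+1]$ cycles start in it. We show that at most six cycles start in each regular interval $I$.

Let $\mu_I:=\inf I$. While a cycle that started in $I$ remains in $I$, Step 2 returns $\sigma^I$ by Lemma 4.2, and $c\mu^3/\nu\le\mu/2$ by (4.2). By Lemma 4.3(b), Step 3 then accepts every target that lies in $I$. If $\mu_I=0$, such a cycle never ends, and we are done.

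Let $\mu_I>0$. Consider a cycle that starts and ends in $I$, and let $t$ be the parameter with which it enters Step 4. Since Step 3 has just failed, $ct^3/\nu<\mu_I$. By Lemmas 4.3(a) and 3.3, the cycle ends with

$$\mu\le9\max\{\mu_I,\ ct^2/\sqrt\nu\}.\tag{4.6}$$

Suppose that the first two cycles starting in $I$ also end in $I$, and let $t_1,t_2$ be their values of $t$. If the first does not end with $\mu\le9\mu_I$, then $t_2\le9ct_1^2/\sqrt\nu$. In that case (4.2) gives

$$\frac{ct_2^2}{\sqrt\nu}\le81c^2\frac{t_1}{\sqrt\nu}\cdot\frac{ct_1^3}\nu<\mu_I .$$

By (4.6), in either case $\mu\le9\mu_I$ after the second cycle. Four more cycles give $\mu<\mu_I$. Since $|\mathcal B|\le12n^2$, the theorem follows. □

**Corollary 4.1** *Under Assumption A, with the scaling $\rho=1$, let $1=\nu_0>\nu_1>\dots>\nu_r$ be the distinct positive numbers among $1,w_1,\dots,w_n$. Let $0<\varepsilon\le1/2$ and $\log_3^+:=\max\{\log_3,0\}$. Then $\mu_k\le\varepsilon$ after at most*

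$$\log_3\log_2\frac1\varepsilon+N+n+2+\sum_{l=1}^r\log_3^+\log_2\frac{\nu_{l-1}}{\nu_l}$$

*iterations. The bound $N+(n+1)\big(2+\log_3\log_2(1/\varepsilon)\big)$, which is free of the weights, also holds.*

*Proof* Fix $l$, and suppose that $i\ge1$ cubic iterations start with $\nu(\mu)=\nu_l$ and $\mu>\varepsilon$. The quantity $Y:=c\mu^2/\nu_l$ is at most $1/2$ at the first of them, is cubed by each of them, and never increases. So the last one starts with $\varepsilon^2<Y\le2^{-3^{i-1}}$, which gives $i\le2+\log_3\log_2(1/\varepsilon)$.

If $l<r$, then also $Y>\nu_{l+1}/\nu_l$, which gives $i\le1+\log_3^+\log_2(\nu_l/\nu_{l+1})$. Now sum over $l$, use $r\le n$, and add $N$. □

It remains to treat the iterates themselves, whose limit may be a nonisolated solution.

**Theorem 4.2** *Under Assumption A, $\{z^k\}$ converges to a solution $z^\infty$ of (1.1), and $E_k:=\mu_k+\|z^k-z^\infty\|$ satisfies $E_{k+1}=O(E_k^3)$. The implied constant may depend on all the data.*

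*Proof* Let $I$ be the regular interval with $\inf I=0$, and let $\sigma=\sigma^I$. Here $L=\{j:w_j=0\}$, and $b=1$ on $L$. We write $\asymp$ for equality up to positive constant factors.

*The limit of the path.* By (4.3), $u_j(\mu)\asymp\mu^{\sigma_j}$. So $d_j\asymp\mu^{f_j}$, where $f=\sigma$ on $L$ and $f=1$ on $H$. Theorem 2.1(b) gives $u_j^*=0$ whenever $\sigma_j>0$. Thus, for small $\mu$, Lemma 4.1 applies with some $\Lambda\asymp1/\mu$, and $\|v-\sigma\|=O(\mu)$.

By integration, $u_j(\mu)\mu^{-\sigma_j}$ tends to a positive limit with error $O(\mu)$. As $R$ has full column rank, $z(\mu)=z^\infty+O(\mu)$ for a solution $z^\infty$ of (1.1).

Let $G_0:=\{j\in L:\sigma_j=0\}$, let $G$ consist of $G_0$ and its partners, and put

$$e_k:=\big\|\big(\ln(u_j^k/u_j^\infty)\big)_{j\in G_0}\big\|.$$

By Lemma 3.1, $e_k$ is bounded, and $u_j^k-u_j^\infty=O(\mu_k)$ for $j\notin G_0$. Using the linear equations for $y^k$, we obtain $E_k\asymp\mu_k+e_k$.

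*One iteration.* For large $k$, the iteration from $\mu=\mu_k$ to $\lambda=\mu_{k+1}\asymp\mu^3$ is cubic and uses $\sigma^I$, by Theorem 4.1 and Lemma 4.2. From (3.2) and Lemma 4.3,

$$\|\alpha_G\|\le1.5e_k+O(\lambda),\qquad K\|\alpha_G\|\le0.03,\qquad e_{k+1}\le2\|\hat p_G\|+O(\lambda).\tag{4.7}$$

The scales $d_j(\lambda)$ have order $1$ or $\lambda^2$ on $G$, and order $\lambda$ elsewhere. Let $(p,g)$ be $(\bar p,\bar g)$ or $(\hat p,\hat g)$. Apply Lemma 2.2 to $\xi=u(\lambda)p$, with $f$ the indicator of $G$ and $\Lambda\asymp1/\lambda$, and then apply Lemma 2.1 to $\xi'$. This gives $\|p_G\|\le K\|(Sp)_G\|+O(\lambda)\|bp\|$. By (3.3),

$$\|p_G\|\le2K\|g_G\|+O(\lambda)\|bp\| .$$

Inserting (4.5) and $\|b\hat p\|\le\eta$, we get

$$\|\bar p_G\|\le K\|\alpha_G\|^2+O(\mu^2),\qquad\|\hat p_G\|\le2K\|\hat g_G\|+O(\mu^3).\tag{4.8}$$

*Convergence.* Whether or not (3.4) holds on a given pair, we have $\|\hat g_G\|\le\frac12(\|\alpha_G\|+\|\bar p_G\|)^2$. So (4.7) and (4.8) give $\|\hat p_G\|\le0.032\|\alpha_G\|+O(\mu^2)$, and then $e_{k+1}\le0.1e_k+O(\mu_k^2)$. Hence $e_k\to0$ and $z^k\to z^\infty$.

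*The rate.* Now $\alpha_G\to0$ and $\bar p_G\to0$, so (3.4) holds on $G$ for large $k$. Since $\|\alpha_G\|=O(E_k)$ and $\|\bar p_G\|=O(E_k^2)$, it gives $\|\hat g_G\|=O(E_k^3)$. By (4.7) and (4.8), $e_{k+1}+\mu_{k+1}=O(E_k^3)$. □

## 5 A comparison with TS-LMM

Consider $n=1$, $m=0$ and

$$x,s\ge0,\qquad x-s=0,\qquad xs=w,\qquad w\in[0,1).$$

The solution is $x=s=\sqrt w$. Assumption A holds with $\kappa=0$ and $\rho=1$, and $\chi=1$. So $N$ is an absolute constant. Since $|x^k-\sqrt w|\le2\mu_k$ on $\mathcal N(\mu_k)$, Corollary 4.1 shows that TS-NM reaches error $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations, uniformly in $w$.

TS-LMM [19] works with $F=(x-s,\phi)$, where

$$\phi(x,s)=(x+s)^3-\big(x^2+s^2+(\tau-2)xs+(4-\tau)w\big)^{3/2},\qquad\tau\in[0,4).$$

It computes an LM step with a parameter $\lambda_k>0$, and a second step with the same matrix and the new value of $F$. It then takes either both steps or a fraction of the first.

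Let $\varphi(t):=\phi(t,t)=8t^3-h^3$, where $h:=\sqrt{\tau t^2+(4-\tau)w}$. Then $\varphi\le0$ on $(0,\sqrt w\,]$, and for $t>\sqrt w$,

$$0<\varphi(t)\le8t^3-\tau t^2h=t\varphi'(t)/3 .$$

At a point $(t,t)$ with $t>\sqrt w$, both partial derivatives of $\phi$ equal $\varphi'(t)/2$. The two steps are therefore

$$-\frac{\varphi'(t)\,\varphi(\tilde t)}{\varphi'(t)^2+2\lambda_k}\,(1,1),$$

with $\tilde t=t$ for the first and some $\tilde t\in[2t/3,t]$ for the second. As $\varphi(\tilde t)\le\varphi(t)$, each step lowers $t$ by at most $t/3$.

Started at $(1,1)$, the iterates of TS-LMM thus satisfy $x_k=s_k\ge3^{-k}$ as long as $3^{-k}>\sqrt w$. If $w\le\varepsilon^2$, the method needs at least $\log_3(1/(2\varepsilon))$ iterations to reach error $\varepsilon$. For $w=0$ it is at best linearly convergent. For $w>0$ its Jacobian is nonsingular at the solution, so the local error bound holds, yet the length of the slow phase is unbounded as $w\to0$. Hence no analogue of Corollary 4.1 holds for TS-LMM.

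## 6 Conclusions

For solvable sufficient WLCPs with $R$ of full column rank, and given bounds $\kappa$ and $\rho$, one factorization and two solves per iteration yield cubic convergence with no regularity condition at the solution. The total number of iterations that are not cubic is bounded in terms of the coefficient matrices and $\kappa$ alone.

These are iteration bounds in exact arithmetic. The constants are not optimized, the interpolation in Step 4 is not designed for floating-point use, and we report no numerical tests. A numerically stable replacement for Step 4 and a lower power of $n$ in Theorem 4.1 are left open.
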